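\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\def\bp{\boldsymbol{p}}
\def\hp{\widehat{\boldsymbol{p}}}
\def\C{\mathcal{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\Dir{\operatorname{Dir}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shortest Simultaneous Confidence Intervals\\ for the Multinomial Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence region for a categorical distribution gives confidence intervals for all linear functionals at once. This paper determines how short those intervals can be. For $n$ samples on $k$ categories and an arbitrary weighting of the functionals, the minimum average length is governed by an optimal transport problem between the weighting and a Dirichlet distribution. The transport value gives a lower bound for all $n$ and $k$. When $n\ge k$, it is attained up to a factor $1+\epsilon$ and an explicit remainder by a convex region with finite sample coverage at every distribution. Simultaneous confidence intervals can therefore be as short, to leading order, as Bayesian credible intervals. This fails when $n/k$ tends to a limit below $1/2$. We also construct one region that, for large $k$, is optimal for every functional among regions that treat the categories symmetrically. The minimum volume region does not have this property.
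\end{abstract}

\section{Introduction}

This paper characterizes the shortest confidence intervals that a confidence region for the multinomial parameter can induce, and constructs regions that achieve them.

Let $\hp$ be the empirical distribution of $n$ independent draws from an unknown $\bp$ in the simplex $\Delta_k$. A confidence region at level $1-\delta$ assigns to each outcome a set $\C(\hp)\subset\Delta_k$ such that
\begin{equation}\label{eqn:cov}
\P_{\bp}\big(\bp\in\C(\hp)\big)\ge 1-\delta\qquad\text{for every }\bp\in\Delta_k .
\end{equation}
The range of $\ip{\bp}{g}$ over the region is a confidence interval for that functional. These intervals hold simultaneously in $g$, so $g$ may be chosen after seeing the data. Reinforcement learning algorithms use regions in this way, with $g$ a value function \cite{jaksch,filippi}.

Malloy, Tripathy and Nowak \cite{mtn} proved that the level-set regions of \cite{chafai} have minimum volume, averaged over the outcomes. The geometry and computation of these regions were studied in \cite{lin22,lin26}. A main goal of \cite{mtn} was to obtain the shortest intervals for linear functionals, and that paper asserts that minimum volume delivers them. Section~\ref{sec:vol} shows that it does not, so the goal needs a different construction.

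One functional fixed in advance is now well understood. Gaffke's interval \cite{gaffke} is valid \cite{vlassis} and asymptotically efficient \cite{ming}. For many functionals, the available methods include union bounds, $\ell_1$ and Kullback--Leibler balls \cite{jaksch,filippi}, and boxes \cite{sison,asg}. Average width optimality has been studied for the Gaussian linear model, for bands built around the least squares estimate \cite{bohrer,naiman}. We know of no earlier characterization of the optimal length for a general family of multinomial functionals.

We weight the functionals $g\in[-1,1]^k$ by a distribution $\nu$, and average over outcomes as in \cite{mtn}. Let $L_\nu^\star$ be the least average length allowed by \eqref{eqn:cov}. Let $B_\nu$ be twice the largest value of $\E\ip{\bp}{g}$ over couplings of $\bp\sim\Dir(n\hp+1)$ and $g\sim\nu$, again averaged over outcomes. The main result is that for $n\ge k$ and every $\epsilon>0$,
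\begin{equation}\label{eqn:main}
(1-\delta)B_\nu-\frac{6}{\sqrt{n+k}}\ \le\ L^\star_\nu\ \le\ (1+\epsilon)B_\nu+C_\epsilon\left(\sqrt{\frac{\log(2/\delta)}{n}}+\frac{d}{n}\right),
\end{equation}
where $d$ is the smaller of the entropy of $\nu$ and $k\log(2n/k)$. The first remainder is of the order of a single Hoeffding interval. The second is of the order of the \emph{square} of the length $\sqrt{d/n}$ given by a union bound. Randomized regions attain the factor $1-\delta$ as well, and the term $d/n$ can be dropped at the price of a universal constant in front of $B_\nu$. We then treat regions that are invariant under relabeling of the categories. For large $k$, one such region is optimal for all functionals at once, in the same sense, and its lengths have a closed form.

The quantity $B_\nu$ is the length a Bayesian with the uniform prior would need. The difficulty is to match it while covering every $\bp$, since the posterior mean is badly biased at most parameters of the form the prior considers unlikely. The key step is that when $n\ge k$, the error of the posterior mean, bias included, can be imitated by attaching biased random signs to the observations.

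Several ingredients have precedents. For Gaussian vectors the transport value is Fernique's functional \cite{fernique}. Random signs and concentration were used to calibrate confidence regions in \cite{arlot}. Estimating the error of a shrinkage estimator underlies adaptive Euclidean confidence balls \cite{li,robins}, and shortening frequentist intervals on average over a prior goes back to \cite{pratt}. Our comparisons use Lindeberg's method with a soft maximum \cite{chatterjee,cck}, stability of its Hessian as in \cite{bach}, and entropic transport duality \cite{genevay}.

\section{Preliminaries}\label{sec:pre}

Let $X_1,\dots,X_n$ be the sample, with values in $\{1,\dots,k\}$, $k\ge2$. Write $x=n\hp$ for the vector of counts, $N=n+k$, and $e_i$ for the coordinate vectors. Regions are Borel sets, and we write $\C(x)$ for $\C(\hp)$. If $\bp$ is uniform on $\Delta_k$, then $x$ is uniform over the possible outcomes and $\bp$ given $x$ is $\Dir(x+1)$. Expectations over $(\bp,x)$ without a subscript refer to this joint law, while $\E_{\bp}$ and $\P_{\bp}$ refer to a fixed parameter. The letter $C$ denotes universal constants, and $C_\epsilon$ constants that depend only on $\epsilon$.

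\begin{defi} Average length. For $A\subset\Delta_k$ let $\ell_g(A)=\sup_{\bp,\bp'\in A}\ip{\bp-\bp'}{g}$, with $\ell_g(\emptyset)=0$. For a probability measure $\nu$ on $[-1,1]^k$, set
\[
L_g(\C)=\E\,\ell_g(\C(x)),\qquad L_\nu(\C)=\int L_g(\C)\,d\nu(g).
\]
\end{defi}

Since $\ell_g=\ell_{-g}$, we assume throughout that $\nu$ is symmetric under $g\mapsto-g$. Its Shannon entropy is $H(\nu)$, taken to be infinite unless $\nu$ has finite support.

\begin{defi} Transport value. For an integrable random vector $Z$ in $\mathbb{R}^k$ and $\beta>0$, let
\[
T(Z)=\sup\E\ip{Z}{g},\qquad T_\beta(Z)=\sup\Big\{\E\ip{Z}{g}-\beta^{-1}I(g;Z)\Big\}.
\]
The suprema are over couplings of $Z$ with $g\sim\nu$, and $I$ is mutual information. We write $T(Z\mid V)$ and $T_\beta(Z\mid V)$ for the values at the conditional law of $Z$ given $V$. Finally,
\[
B_\nu=2\,\E\,T\big(\Dir(x+1)\big).
\]
\end{defi}

\begin{obs}\label{obs:T}
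$T$ is nonnegative, positively homogeneous and subadditive. It is unchanged by translating or negating $Z$. If $\E[Z'\mid Z]=Z$, then $T(Z)\le T(Z')$, so by Strassen's theorem $T$ is monotone in the convex order. Replacing $Z$ by $Z'$ changes each of $T$ and $T_\beta$ by at most $\E\|Z-Z'\|_1$.
\end{obs}
\noindent These facts follow from the symmetry of $\nu$ and from gluing couplings, with $g$ and $Z'$ conditionally independent given $Z$. Such a gluing has $I(g;Z')\le I(g;Z)$.

For a vector $s$ of positive integers, let $\Gamma(s)$ have independent Gamma coordinates with shapes $s_i$, and put $\tau(s)=T(\Gamma(s))$. We can write $\Gamma(s)=\sum_l E_l e_{i(l)}$, where the $E_l$ are independent standard exponentials and $s_i$ of the indices $l$ have $i(l)=i$.

\begin{obs}\label{obs:gamma}
The function $\tau$ is nondecreasing, and $|\tau(s)-\tau(s')|\le\|s-s'\|_1$. The vector $\bp=\Gamma(x+1)/\sum_lE_l$ has law $\Dir(x+1)$, and $\|\bp-\Gamma(x+1)/N\|_1=|1-\sum_lE_l/N|$ has second moment $1/N$. In particular,
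\[
\big|B_\nu-2\,\E\,\tau(x+1)/N\big|\le 2/\sqrt N .
\]
\end{obs}

We use two standard inequalities \cite{blm}. If a function of $n$ independent variables changes by at most $h$ when one variable changes, then its variance is at most $nh^2/4$, and its centered moment generating function at $t$ is at most $\exp(nh^2t^2/8)$.

\section{Results}

We begin with the lower bound, which holds for all $n$ and $k$.

\begin{thm}\label{thm:lower}
Every confidence region $\C$ at level $1-\delta$ satisfies
$L_\nu(\C)\ge(1-\delta)B_\nu-6/\sqrt{N}$.
\end{thm}

\begin{proof}
Write $T_x=T(\Dir(x+1))$ and $\ell(x)=\int\ell_g(\C(x))\,d\nu$. Let $\alpha(x)$ be the posterior probability of $\C(x)$. Suppose $\alpha(x)>0$, and let $f$ be the $\ell_1$ distance to $\C(x)$. For all $\bp$ and $g$,
\[
\ip{\bp}{g}\le\sup_{\bp'\in\C(x)}\ip{\bp'}{g}+f(\bp).
\]
Integrating against any coupling gives $T_x\le\ell(x)/2+\E[f\mid x]$.

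The Efron--Stein inequality, applied to the $N$ exponentials, bounds the variance of $f(\Gamma(x+1)/N)$ by $1/N$. Hence $\Var(f\mid x)\le4/N$ by Observation~\ref{obs:gamma}. Since $f$ vanishes on $\C(x)$, we get $\alpha(x)\,\E[f\mid x]^2\le4/N$. Therefore
\begin{equation}\label{eqn:point}
\ell(x)\ge\alpha(x)\ell(x)\ge2\alpha(x)T_x-4/\sqrt N ,
\end{equation}
which also holds when $\alpha(x)=0$.

Changing one observation moves one normalized exponential to another category, so it changes $T_x$ by at most $2/N$. With $w(\bp)=\E_{\bp}T_x\ge0$, it follows that $\E|T_x-w(\bp)|\le1/\sqrt N$. By \eqref{eqn:cov},
\[
\E[\alpha(x)T_x]=\E\big[T_x\mathbf 1_{\{\bp\in\C(x)\}}\big]\ge\E\big[w(\bp)\mathbf 1_{\{\bp\in\C(x)\}}\big]-\frac1{\sqrt N}\ge\frac{(1-\delta)B_\nu}{2}-\frac1{\sqrt N}.
\]
Averaging \eqref{eqn:point} completes the proof.
\end{proof}

The main theorem matches this bound.

\begin{thm}\label{thm:upper}
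Let $n\ge k$, $\epsilon>0$ and $d=\min\{H(\nu),\,k\log(2n/k)\}$. There are convex confidence regions $\C$ and $\C'$ at level $1-\delta$ with
\begin{align}
L_\nu(\C)&\le(1+\epsilon)B_\nu+C_\epsilon\Big(\sqrt{\log(2/\delta)/n}+d/n\Big),\label{eqn:sharp}\\
L_\nu(\C')&\le36\,B_\nu+C\sqrt{\log(2/\delta)/n}.\label{eqn:const}
\end{align}
\end{thm}

Theorem~\ref{thm:lower} also applies to randomized regions, with $\alpha$ depending on the extra randomness. A randomized region may use Theorem~\ref{thm:upper} with error probability $\epsilon\delta$ and report the empty set with probability $(1-\epsilon)\delta$. The optimum over randomized regions is thus $(1-\delta+o(1))B_\nu$ whenever $\delta$ is fixed and $B_\nu\gg n^{-1/2}+d/n$.

\subsection{Two Comparison Lemmas}

The proof replaces independent summands one at a time. In both lemmas, a small surplus of variance absorbs all higher order terms, so no error accumulates. In this subsection $\nu$ has finite support. For a function $u$ on the support, define
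\[
\phi_u(z)=\beta^{-1}\log\sum_g\nu(g)\,e^{\beta(\ip{z}{g}-u(g))},\qquad
\pi_z(g)=\nu(g)\,e^{\beta(\ip{z}{g}-u(g)-\phi_u(z))}.
\]
The function $\phi_u$ is convex and $1$-Lipschitz in $\ell_1$. Its Hessian at $z$ is $\beta$ times the covariance of $g$ under the distribution $\pi_z$.

\begin{lem}\label{lem:dual}
Let $\xi,\xi'$ be random vectors with a common mean, each within $\ell_1$ distance $h$ of that mean. If $\Cov\xi'\succeq e^{4\beta h}\Cov\xi$, then $\E\phi_u(z+\xi)\le\E\phi_u(z+\xi')$ for all $z$.
\end{lem}

\begin{proof}
Absorb the mean into $z$. If $\|v\|_1\le h$, then $\pi_{z+v}/\pi_z$ lies between $e^{-2\beta h}$ and $e^{2\beta h}$. A variance is a minimum of mean squared deviations, so the Hessian at $z+v$ lies between $e^{-2\beta h}$ and $e^{2\beta h}$ times the Hessian $A$ at $z$. Taylor's formula gives
\[
\E\phi_u(z+\xi)-\phi_u(z)\le\tfrac12e^{2\beta h}\operatorname{tr}(A\Cov\xi)\le\tfrac12e^{-2\beta h}\operatorname{tr}(A\Cov\xi')\le\E\phi_u(z+\xi')-\phi_u(z).\qedhere
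\]
\end{proof}

The second lemma lets the new summand carry side information $V$, of which $g$ must be independent. This is needed because $B_\nu$ is defined conditionally on the data.

\begin{lem}\label{lem:primal}
For each $R\ge1$ there is $\beta_0(R)>0$ with the following property. Let $\xi,\xi'$ be real random variables with
\[
\E\xi=0,\quad \E[\xi'\mid V]=0,\quad \E e^{|\xi|/R}\le2,\quad \E e^{|\xi'|/R}\le2,\quad \Var\xi'\ge\Var\xi+1/R.
\]
Let $Z$ be an integrable random vector independent of $(\xi,\xi',V)$. Then for $\beta\le\beta_0(R)$ and every $i$,
\[
T_\beta(Z+\xi e_i)\le\E\,T_\beta(Z+\xi'e_i\mid V).
\]
\end{lem}

\begin{proof}
Take a coupling of $g$ with $Z+\xi e_i$, and extend it so that $g$ depends on $(Z,\xi)$ only through this sum. Its mutual information is $I(g;Z)+I(g;\xi\mid Z)$. Set
\[
A=\E\ip{Z}{g}-\beta^{-1}I(g;Z),\qquad D=g_i-\E[g_i\mid Z],\qquad v=\Var\xi+\frac1{2R}.
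\]
Note that $|D|\le2$. For $\beta$ small in terms of $R$, we have $\log\E e^{t\xi}\le vt^2/2$ when $|t|\le2\beta$. Since $\xi$ is independent of $Z$, we have $\E\xi g_i=\E\xi D$, and $I(g;\xi\mid Z)$ is the mean Kullback--Leibler divergence of the law of $\xi$ given $(g,Z)$ from the law of $\xi$. The Donsker--Varadhan inequality gives
\[
\beta\,\E\xi D-I(g;\xi\mid Z)\le v\beta^2\,\E D^2/2 .
\]
The coupling therefore has value at most $A+\beta v\,\E D^2/2$.

We build a coupling for $\xi'$ that does at least as well. Clip $\xi'$ to $[-R',R']$, subtract the conditional mean given $V$, and call the result $\zeta$. For $R'$ large in terms of $R$,
\[
|\zeta|\le2R',\qquad\E\zeta^2\le\Var\xi',\qquad\E\xi'\zeta\ge\Var\xi'-\frac1{8R}.
\]
Assume $4\beta R'<1$. Keep $(Z,g)$, draw $V$ independently, and draw $\xi'$ from its law given $V$ reweighted by the probability density $1+\beta D\zeta$. Because $\E[D\mid Z]=0$, the pair $(V,\xi')$ keeps its law and is independent of $Z$. Also $g\sim\nu$ given $V$. So this is an admissible coupling for each value of $V$.

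Under it, $\E\xi'g_i=\beta\,\E D^2\,\E\xi'\zeta$. The inequality $(1+t)\log(1+t)\le t+t^2/(2-2|t|)$ gives
\[
I(g;\xi'\mid Z,V)\le\frac{\beta^2\,\E D^2\,\E\zeta^2}{2(1-4\beta R')}.
\]
By the chain rule and data processing, the value averaged over $V$ is at least
\[
A+\beta\,\E D^2\left(\Var\xi'-\frac1{8R}-\frac{\Var\xi'}{2(1-4\beta R')}\right).
\]
For $\beta$ small in terms of $R$, the bracket is at least $\frac12\Var\xi'-\frac1{4R}\ge v/2$.
\end{proof}

\subsection{Construction of the Regions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Steps 1--5 treat finitely supported $\nu$, with $H(\nu)$ in place of $d$ and error probability $\delta/2$. Step 6 gives the general case. It suffices to prove \eqref{eqn:sharp} with $1+5\epsilon$ in place of $1+\epsilon$, for $\epsilon\le1/4$. We may assume $n\ge1/\epsilon$, since no length exceeds $2$.

\medskip\noindent\emph{Step 1: the region.}
Set aside the last $m=\lceil\epsilon n\rceil$ observations as a pilot sample, with counts $y$. The other $n'=n-m\ge(1-2\epsilon)n$ observations have empirical distribution $\hp'$. Put
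\[
K=m+k,\qquad q=\frac{y+1}{K},\qquad b=\frac nN,\qquad c=b\,\hp'+(1-b)q .
\]
Let $W_1,W_2,\dots$ be i.i.d., independent of the data, with values $\pm(1+\epsilon)b$ and mean $1-b$. They exist because $n\ge k$ gives $1-b\le b$. The imitation of the error $\bp-c$ is
\[
S=\frac1{n'}\sum_{j\le n'}W_j(e_{X_j}-q).
\]
Take $\beta=\gamma n$, where $\gamma\le\epsilon/20$ depends only on $\epsilon$ and is fixed in Step 4.

Choose $u$, as a function of $y$ alone, to minimize $\int u\,d\nu+\E[\phi_u(S)\mid y]$. This objective is convex, invariant under adding constants to $u$, and coercive modulo constants, so a minimizer exists. Its first order condition is $\E[\pi_S\mid y]=\nu$. Drawing $g$ from $\pi_S$ is thus an admissible coupling given $y$, with mutual information $\beta\,\E[\ip{S}{g}-u(g)-\phi_u(S)\mid y]$. Hence
\begin{equation}\label{eqn:dual}
\int u\,d\nu+\E[\phi_u(S)\mid y]\le T_\beta(S\mid y).
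\end{equation}
With $\E_W$ denoting expectation over the $W_j$ only, define
\[
U(g)=\ip{c}{g}+u(g)+\beta^{-1}\log\frac1{\nu(g)}+\E_W\phi_u(S).
\]
Let $\overline U(g)$ be the average of $U(g)$ over all orderings of the sample. It is a function of $x$. The region is the polytope
\[
\C(x)=\Big\{\bp\in\Delta_k:\ \ip{\bp}{g}\le\overline U(g)+7\sqrt{\log(2/\delta)/n}\ \text{ for all }g\in\operatorname{supp}\nu\Big\}.
\]

\medskip\noindent\emph{Step 2: coverage.}
Fix $\bp$ and condition on the pilot. Then $\bp-c$ and $S$ are sums of $n'$ independent terms, respectively
\[
\frac{\bp-b\,e_{X_j}-(1-b)q}{n'}\qquad\text{and}\qquad\frac{W_j(e_{X_j}-q)}{n'} .
\]
Both terms have mean $(1-b)(\bp-q)/n'$ and lie within $\ell_1$ distance $5/n$ of it. With $\Sigma=\Cov_{\bp}(e_{X_j})$, their covariances multiplied by $n'^2$ are
\[
b^2\Sigma\qquad\text{and}\qquad(1+\epsilon)^2b^2\Sigma+\big[(1+\epsilon)^2b^2-(1-b)^2\big](\bp-q)(\bp-q)^\top .
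\]
Since $e^{20\gamma}\le(1+\epsilon)^2$, Lemma~\ref{lem:dual} applies to each term in turn. So
\[
\Psi=\phi_u(\bp-c)-\E_W\phi_u(S)
\]
has nonpositive conditional mean. Changing one $X_j$, $j\le n'$, changes $\Psi$ by at most $9/n$. Thus $\E_{\bp}e^{t\Psi}\le\exp(81t^2/(8n))$ for $t\ge0$.

By the definition of $\phi_u$, we have $\max_g\{\ip{\bp}{g}-U(g)\}\le\Psi$. Also $\overline U(g)=\E_{\bp}[U(g)\mid x]$. By Jensen's inequality, $\max_g\{\ip{\bp}{g}-\overline U(g)\}$ satisfies the same moment bound. Chernoff's bound gives $\P_{\bp}(\bp\notin\C(x))\le\delta/2$.

\medskip\noindent\emph{Step 3: length.}
Since $\nu$ has mean zero, Jensen's inequality gives $\int u\,d\nu+\phi_u(z)\ge0$ for all $z$, and so $\int\overline U\,d\nu\ge0$. Whether or not $\C(x)$ is empty, then,
\[
\int\ell_g(\C(x))\,d\nu\le2\int\overline U\,d\nu+14\sqrt{\log(2/\delta)/n}.
\]
Averaging and using \eqref{eqn:dual},
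\begin{equation}\label{eqn:len}
L_\nu(\C)\le2\,\E\,T_\beta(S\mid y)+\frac{2H(\nu)}{\gamma n}+14\sqrt{\frac{\log(2/\delta)}{n}} .
\end{equation}

\medskip\noindent\emph{Step 4: comparison with the posterior.}
We work under the uniform prior, conditionally on $y$. Write $\Gamma(y+1)=\sum_{l\le K}E_le_{i(l)}$, and let $\bp$ be its normalization. Generate the non-pilot observations as the first $n'$ terms of an infinite sequence of draws from $\bp$. Put $a=n'/K\le1/\epsilon$. Given the $E_l$, let $J$ be Poisson with mean $a\sum_lE_l$, independent of the draws. Then
\begin{equation}\label{eqn:J}
\E J=n',\qquad\Var J=n'(1+a)\le2n/\epsilon .
\end{equation}
By Poisson splitting, the first $J$ draws can be divided into $K$ groups, where group $l$ consists of $J_l$ draws of category $i(l)$. The $J_l$ are Poisson with means $aE_l$, so unconditionally they are i.i.d.\ geometric on $\{0,1,\dots\}$ with mean $a$.

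In $S$, replace $\sum_{j\le n'}W_je_{X_j}$ by the sum over the first $J$ draws, and replace $\sum_{j\le n'}W_j$ by its mean. By \eqref{eqn:J}, $nS$ is within expected $\ell_1$ distance $C\sqrt{n/\epsilon}$ of $\sum_l\xi_le_{i(l)}$, where
\[
\xi_l=\frac n{n'}\Big(\sum_{j\le J_l}W_{lj}-a(1-b)\Big)
\]
and the $W_{lj}$ are independent copies of $W_1$.

Independently, let $V_l$ be i.i.d.\ copies of $J_l+1$. Let $\xi'_l=(1+5\epsilon)\,b\,(\Gamma_l-V_l)$, where the $\Gamma_l$ are conditionally independent Gamma variables with shapes $V_l$. Put $v=b^2(1+a)=n^2/(KN)\ge1/4$. Then $\Var\xi_l'=(1+5\epsilon)^2v$. Using $K\ge k$ and $b^2/n+(1-b)^2/k=1/N$,
\[
\Var\xi_l=\frac{n^2}{K}\left[\frac{(1+\epsilon)^2b^2}{n'}+\frac{(1-b)^2}{K}\right]\le\frac{(1+\epsilon)^2}{1-2\epsilon}\,v\le(1+9\epsilon)v .
\]
So $\Var\xi'_l\ge\Var\xi_l+\epsilon/4$. Since $a\le1/\epsilon$, the hypotheses of Lemma~\ref{lem:primal} hold with an $R$ that depends only on $\epsilon$. Fix $\gamma=\min\{\epsilon/20,\beta_0(R)\}$.

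Apply that lemma for $l=1,\dots,K$, each time conditionally on the earlier $V$'s. With $s=\sum_lV_le_{i(l)}$, we obtain
\[
T_\gamma\Big(\sum_l\xi_le_{i(l)}\Big)\le\E\,T_\gamma\Big(\sum_l\xi'_le_{i(l)}\ \Big|\ V_1,\dots,V_K\Big)\le(1+5\epsilon)\,b\,\E\,\tau(s).
\]
The vector $s$ has the law of $y+1$ plus the counts of the first $J$ draws. The vector $x+1$ is $y+1$ plus the counts of the first $n'$ draws. These two differ by $|J-n'|$ in $\ell_1$. Since $T_\beta(S\mid y)=T_\gamma(nS\mid y)/n$, Observations~\ref{obs:T} and \ref{obs:gamma} give, after averaging over $y$,
\[
2\,\E\,T_\beta(S\mid y)\le(1+5\epsilon)B_\nu+C/\sqrt{\epsilon n}.
\]
Together with \eqref{eqn:len}, this proves \eqref{eqn:sharp} with $H(\nu)$ in place of $d$.

\medskip\noindent\emph{Step 5: the second region.}
Repeat the construction with $m=\lceil n/2\rceil$, $b=1$, and $W_j$ uniform on $\{\pm2\}$. Use $\phi_u(z)=\max_g\{\ip{z}{g}-u(g)\}$ and omit the logarithmic term from $U$. Linear programming duality gives \eqref{eqn:dual} with $T$ in place of $T_\beta$. The symmetrization inequality for convex functions shows that $\Psi$ has nonpositive mean. Steps 2 and 3 then apply with a larger universal constant in the margin.

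As in Step 4, $n'S$ is within expected distance $C\sqrt n$ of $\sum_le_{i(l)}\sum_{j\le J_l}W_{lj}$. Now $a\le1$, so $\P(J_l\ge j)\le2^{-j}$. Each inner sum is symmetric, with absolute value stochastically below $3E$ for a standard exponential $E$. It is therefore below the Laplace variable $3(E-E')$ in the convex order. By Observations~\ref{obs:T} and \ref{obs:gamma},
\[
n'\,T(S\mid y)\le6\,\tau(y+1)+C\sqrt n\le6\,\tau(x+1)+C\sqrt n .
\]
Since $N\le6n'$, this proves \eqref{eqn:const}.

\medskip\noindent\emph{Step 6: general $\nu$.}
Round each coordinate of $g$ toward zero to a multiple of $\eta\le1$, and build the region for the rounded law. Intersect it with the $\ell_1$ ball about $\hp$ of radius $h=\sqrt{k/n}+\sqrt{2\log(2/\delta)/n}$. By bounded differences, the ball misses $\bp$ with probability at most $\delta/2$. On the intersection, rounding changes each length by at most $2\eta h$. It changes $B_\nu$ by at most $2\eta\,\E\|\bp-\E[\bp\mid x]\|_1\le2\eta\sqrt{k/n}$.

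For \eqref{eqn:sharp} with $d=k\log(2n/k)$, take $\eta=\sqrt{k/n}$. The rounded law then has entropy at most $k\log(3/\eta)\le2d$. For \eqref{eqn:const}, take $\eta=1/\sqrt k$.
\end{proof}

\subsection{One Region for All Linear Functionals}

The regions above are tuned to $\nu$. Some tuning is unavoidable, since a region can favor any one functional. It is no longer needed if we compare regions that are \emph{label invariant}, meaning that permuting the counts permutes the region in the same way.

Let $r=n/k$. Let $\mu_{\bp,x}$ be the empirical distribution of the $k$ points
\[
\Big(\frac{kp_i}{1+kp_i},\ Z_i\Big),\qquad Z_i=\frac{np_i-x_i}{\sqrt r},
\]
and let $\overline\mu_{\bp}=\E_{\bp}\,\mu_{\bp,x}$. Let $\omega(\bp,x)$ be the $1$-Wasserstein distance between these two measures. Define $\C^\circ(x)$ as the set of $\bp$ for which $\omega(\bp,x)$ is at most its $(1-\delta)$-quantile under $\P_{\bp}$. This is a label invariant confidence region for all $n$ and $k$.

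For a distribution $F$ on $[-1,1]$ with quantile function $Q$, define
\[
\Lambda(\rho,F)=\frac{\sqrt\rho}{1+\rho}\;\E\int_0^1Q_{J+1}(t)\big(Q(t)-Q(1-t)\big)dt,\qquad
\Lambda(\infty,F)=\sqrt\pi\int_0^1\Phi^{-1}(t)Q(t)\,dt .
\]
Here $J$ is geometric on $\{0,1,\dots\}$ with mean $\rho$, $Q_j$ is the Gamma quantile function with shape $j$, and $\Phi$ is the normal distribution function.

\begin{thm}\label{thm:univ}
Fix $\delta$. Let $k\to\infty$ and $n/k\to\rho\in(0,\infty]$. Let $g\in[-1,1]^k$ vary with $k$ so that the empirical distribution of its entries converges to $F$. Then, for any label invariant confidence regions $\C$ at level $1-\delta$,
\[
\limsup\sqrt{n/k}\;L_g(\C^\circ)\le\Lambda(\rho,F),\qquad\liminf\sqrt{n/k}\;L_g(\C)\ge(1-\delta)\Lambda(\rho,F).
\]
\end{thm}

\begin{proof}
Let $Y=J/\rho$ if $\rho<\infty$, and let $Y$ be standard exponential otherwise. A uniform outcome is exchangeable, and $(x_1,x_2)/r$ converges in law to two independent copies of $Y$. By Chebyshev's inequality, in probability,
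\begin{equation}\label{eqn:typ}
\text{the empirical law of }(x_i/r,\,g_i)_{i\le k}\text{ converges to }\operatorname{law}(Y)\otimes F .
\end{equation}

\emph{Upper bound.} The second coordinate has second moment at most $1$ under $\overline\mu_{\bp}$. For $1$-Lipschitz $f$, bounded differences give $\Var_{\bp}\int f\,d\mu_{\bp,x}\le1/k$. Clip the second coordinate to $[-R,R]$, and take a finite $\eta$-net $\mathcal N$ of the $1$-Lipschitz functions on $[0,1]\times[-R,R]$ that vanish at the origin. Then
\[
\E_{\bp}\,\omega(\bp,x)\le2/R+2\eta+|\mathcal N|/\sqrt k .
\]
So the quantiles that define $\C^\circ$ tend to zero uniformly in $\bp$. In particular $\sqrt r\,\|\bp-\hp\|_1\le1+o(1)$ on $\C^\circ(x)$. The scaled lengths are thus bounded, and it suffices to bound them along deterministic sequences $x$ that satisfy \eqref{eqn:typ}.

Take any $\bp\in\C^\circ(x)$ along such a sequence. The empirical laws of $(kp_i,Z_i,x_i/r,g_i)$ are tight. Let $(A,Z,Y,G)$ be a subsequential limit. By \eqref{eqn:typ}, $G\sim F$ is independent of $Y$. Since $\omega\to0$, the $Z_i$ are uniformly integrable, and
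\[
\sqrt r\,\ip{\bp-\hp}{g}=\frac1k\sum_iZ_ig_i\longrightarrow\E ZG .
\]

The law of $(Y,Z)$ does not depend on the choice of $\bp$. Indeed, $\mu_{\bp,x}$ and $\overline\mu_{\bp}$ have the same limit. If $\rho=\infty$, then $Y=A$, and $Z$ given $Y$ is normal with mean $0$ and variance $Y$. If $\rho<\infty$, then $J=\rho Y=\rho A-\sqrt\rho Z$ is Poisson with mean $\rho A$ given $A$. The generating function of $J$ determines the Laplace transform of $A$. As $J$ is geometric, $A$ is standard exponential. By Bayes' rule, $Z+J/\sqrt\rho$ given $J$ is $\sqrt\rho/(1+\rho)$ times a Gamma variable with shape $J+1$.

Let $Q_{Z|Y}$ be the conditional quantile function of $Z$. The rearrangement inequality, applied given $Y$, yields
\[
\E\int_0^1Q_{Z|Y}(t)Q(1-t)\,dt\ \le\ \E ZG\ \le\ \E\int_0^1Q_{Z|Y}(t)Q(t)\,dt .
\]
The two ends differ by $\Lambda(\rho,F)$. For $\rho=\infty$ this uses $\E\sqrt Y=\sqrt\pi/2$.

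\emph{Lower bound.} Let $\nu$ be the law of a uniformly permuted copy of $g$ times a fair sign. Label invariance gives $L_g(\C)=L_\nu(\C)$. Write $\Gamma(x+1)_i=Q_{x_i+1}(V_i)$ with $V_i$ independent and uniform on $[0,1]$. Draw the sign independently, and arrange the entries of $\pm g$ in the same order as the $V_i$. The resulting vector has law $\nu$. By the Glivenko--Cantelli theorem, its expected squared distance from $(Q(V_i))_i$, or from $(-Q(1-V_i))_i$ when the sign is negative, is $o(k)$. The centered Gamma vector has expected squared norm $N$. By Cauchy--Schwarz,
\[
2\tau(x+1)\ge\sum_i\int_0^1Q_{x_i+1}(t)\big(Q(t)-Q(1-t)\big)dt-o\big(\sqrt{kN}\big).
\]
Average over $x$ and use $x_1/r\to Y$ in law, together with the central limit theorem for Gamma variables if $\rho=\infty$. The integrals are nonnegative, so Fatou's lemma and Observation~\ref{obs:gamma} give $\liminf\sqrt r\,B_\nu\ge\Lambda(\rho,F)$. Now apply Theorem~\ref{thm:lower}.
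\end{proof}

\section{Discussion and Extensions}

\subsection{Relationship to Minimum Volume Regions}\label{sec:vol}

The level-set region $\C^{\mathrm{LS}}$ includes $\bp$ when $x$ is among the most probable outcomes under $\bp$, collected until their mass reaches $1-\delta$ \cite{chafai,mtn}.

\begin{prop}\label{prop:ls}
In the setting of Theorem~\ref{thm:univ}, let $\rho=\infty$ and let $F$ have standard deviation $\sigma>0$. Then
\[
\liminf\sqrt{n/k}\;L_g(\C^{\mathrm{LS}})\ \ge\ 2\sigma\ \ge\ \frac{2}{\sqrt\pi}\,\Lambda(\infty,F).
\]
\end{prop}

\begin{proof}
The second inequality is Cauchy--Schwarz. For the first, take $x$ satisfying \eqref{eqn:typ}, fix $t_0<1/\sigma$, and let $|t|\le t_0$. Define
\[
p_i=\widehat p_i\big(1+t(g_i-\ip{\hp}{g})/\sqrt r\big).
\]
The variance of $g$ under $\hp$ tends to $\sigma^2$. Hence, uniformly in $t$,
\[
\sqrt r\,\ip{\bp-\hp}{g}=t\sigma^2+o(1),\qquad n\,\mathrm{KL}(\hp,\bp)=\big(t^2\sigma^2/2+o(1)\big)k .
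\]

Put $\kappa_i(j)=j\log(j/(np_i))-j+np_i\ge0$ and $\psi(j)=\log(j!\,e^j/j^j)$. Every outcome $x'$ satisfies
\[
-\log\P_{\bp}(x')=\sum_i\kappa_i(x'_i)+\sum_i\psi(x'_i)-\psi(n),
\]
and $\sum_i\kappa_i(x_i)=n\,\mathrm{KL}(\hp,\bp)$. Let $x'$ be a fresh outcome drawn under $\bp$. Apart from $o(k)$ indices, $np_i\to\infty$ and $p_i\to0$ uniformly. For those indices, pairs of the variables $2\kappa_i(x'_i)$ converge to independent $\chi^2_1$ variables. Truncation and Chebyshev's inequality give $\sum_i\kappa_i(x_i')\ge k/2-o_P(k)$.

Next, $0\le\psi(j+1)-\psi(j)\le1/(j+1)$ and $\E_{\bp}(x'_i+1)^{-2}\le2/(np_i)^2$. For $x_i\ge1$, Cauchy--Schwarz gives
\[
\E_{\bp}\big(\psi(x_i)-\psi(x_i')\big)_+\le\E_{\bp}\frac{|x_i-x_i'|}{x_i'+1}=O\big(x_i^{-1/2}+r^{-1/2}\big).
\]
The left side is zero when $x_i=0$, so these terms sum to $o(k)$.

Since $t_0\sigma<1$, the outcomes at least as probable as $x$ have total mass $o(1)$ under $\bp$, uniformly in $t$. Thus $\C^{\mathrm{LS}}(x)$ eventually contains the whole segment $|t|\le t_0$. Let $t_0\uparrow1/\sigma$.
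\end{proof}

In this regime, the level-set region needs at least $4/\pi$ times as many samples as $\C^\circ$ for every nondegenerate functional. For the mean of equally spaced values the factor is at least $4/3$. For the probability of half of the categories it is at least $2$, and it grows without bound for smaller fractions.

The proof also shows that, for most outcomes, the set of means over $\C^{\mathrm{LS}}(x)$ contains an interval of length of order $\sqrt{k/n}$, with values scaled to $[-1,1]$. Hoeffding's interval has length $O(1/\sqrt n)$. So Corollary~1 of \cite{mtn} fails for large $k$. Its proof identifies the measure of a region with the induced measure of its image, but the latter is the measure of the full preimage. The volume theorem of \cite{mtn} is unaffected.

\subsection{Relationship to Credible Intervals and the Union Bound}

Fix $x$ and a finitely supported $\nu$. Kantorovich duality gives $\phi(\bp)=\max_g\{\ip{\bp}{g}-u(g)\}$ with $\int u\,d\nu+\E[\phi\mid x]=T_x$. The variance bound in the proof of Theorem~\ref{thm:lower} shows that $\{\phi\le\E[\phi\mid x]+2/\sqrt{\delta N}\}$ has posterior mass at least $1-\delta$. Its $\nu$-average length is at most $2T_x+4/\sqrt{\delta N}$. The same proof shows that no set of posterior mass $1-\delta$ does better than $2T_x-4/\sqrt{(1-\delta)N}$. Thus $B_\nu$ is the optimal length of simultaneous credible intervals, up to $O(1/\sqrt N)$ for fixed $\delta$.

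Theorem~\ref{thm:upper} says that confidence intervals can match this length. In particular, the $k$ pseudo-counts of the prior can serve as extra samples.

\begin{cor}
Fix $\delta$, and let $n\ge k$, $M\to\infty$ and $\log M=o(n)$. Any $M$ functionals in $[-1,1]^k$ have simultaneous confidence intervals of average length at most
\[
(2+o(1))\sqrt{\frac{2\log M}{n+k}} .
\]
\end{cor}

\begin{proof}
Let $\nu$ be uniform on the functionals and their negatives. After centering, each $\ip{\Gamma(x+1)}{g}$ is sub-gamma with variance factor $N$ and scale $1$. The maximal inequality for such variables \cite{blm} gives
\begin{equation}\label{eqn:max}
\tau(x+1)\le\sqrt{2N\log(2M)}+\log(2M).
\end{equation}
Apply \eqref{eqn:sharp} and let $\epsilon\to0$ slowly.
\end{proof}

Hoeffding's inequality with a union bound gives the same expression with $n$ in place of $n+k$. At $n=k$ it needs twice as many samples. Some lower limit on $n/k$ is necessary for such a result, and the condition $n\ge k$ is within a factor of two of the best possible.

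\begin{prop}\label{prop:gap}
For every $0<\rho<1/2$ there are $\delta,\epsilon>0$ such that, whatever the constant $C_\epsilon$, no confidence regions satisfy \eqref{eqn:sharp} along some sequence of problems with $n/k\to\rho$.
\end{prop}

\begin{proof}
Divide the categories into $M+1$ equal blocks, with $M+1$ a power of two. Let $h_1,\dots,h_M$ be the nonconstant Walsh functions of the blocks, and let $\nu$ be uniform on the $\pm h_j$. We let $k\to\infty$ first and then $M\to\infty$. Since $\rho<1/2$, we can choose $\lambda,\gamma>0$ with
\[
\frac{\rho}{1+\rho}<\lambda,\qquad\frac{4(1+\rho)}{1+2\rho}\,\lambda+2\gamma<1 .
\]
Put $a=\sqrt{2\lambda\log M}$ and $\eta=M^{\lambda+\gamma-1}$. We show that every region has $\sqrt n\,L_\nu\ge(1-\delta-o(1))\,2a$. By \eqref{eqn:max}, this contradicts \eqref{eqn:sharp} for small $\delta$ and $\epsilon$.

The block masses are parametrized by $\theta_j=\sqrt n\ip{\bp}{h_j}$, and the block counts by $z_j=\sqrt n\ip{\hp}{h_j}$. Under the uniform prior, $\theta$ converges in total variation to $\mathcal N(0,\rho I)$ and is independent of the proportions within blocks. Define a second prior that keeps the law of those proportions and draws the $\theta_j$ independently from
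\[
(1-\eta)\,\mathcal N(0,\rho)+\eta\operatorname{Unif}\{\pm a\}.
\]
We condition on the block masses being nonnegative, an event of probability tending to one. The law of $x$ given $(\theta,z)$ depends only on $z$, and is the same under both priors.

Spread $z$ uniformly over its lattice cell. By the local central limit theorem, under either prior $(\theta,z)$ converges in total variation to a pair in which $z-\theta$ is standard normal and independent of $\theta$. We may therefore work in this Gaussian model, where the intervals are randomized functions of $z$. The $\chi^2$ divergence between the two laws of a single $z_j$ is
\[
O\big(\eta^2e^{a^2/(1+2\rho)}\big)=o(1/M).
\]
So the two laws of $z$ are $o(1)$ apart in total variation.

Under the second prior, the $\theta_j$ are independent given $z$. Call $j$ ordinary if $|z_j|\le(\log M)^{1/4}$. All but $o_P(M)$ indices are ordinary. For these, each of the values $\pm a$ has posterior probability at least $\eta M^{-\lambda-o(1)}=M^{\gamma-1-o(1)}$. If more than $M^{1-\gamma/2}$ ordinary intervals miss $a$ or $-a$, the posterior probability of simultaneous coverage is $o(1)$. By \eqref{eqn:cov}, this happens with probability at most $\delta+o(1)$.

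Hence, with probability at least $1-\delta-o(1)$, all but $o(M)$ of the intervals for the $\theta_j$ have length at least $2a$. The total variation bound transfers this statement to the uniform prior.
\end{proof}

\subsection{Computation}

For finitely supported $\nu$, the function $u$ of Step 1 solves a smooth convex problem with one variable per functional. Its objective is an expectation over a law that is easy to sample, so stochastic methods for entropic transport apply \cite{genevay}. Step 2 holds for any $u$ computed from the pilot alone, so an inexact solution does not affect coverage. Step 2 also holds without averaging over orderings, in which case the region depends on the order of the sample. We have not optimized $C_\epsilon$, and we make no running time claim for optimizing over $\C^\circ$.

\section{Summary}

The volume of a multinomial confidence region is minimized by ordering outcomes by probability. This paper shows that the length of the induced intervals is governed by optimal transport. The transport value bounds every region from below, and for $n\ge k$ convex regions attain it as in \eqref{eqn:main}. Among label invariant regions on a large alphabet, a single construction is optimal for all linear functionals, up to the factor $1-\delta$.

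Some cases remain open. We do not know whether \eqref{eqn:sharp} holds for $n/k$ between $1/2$ and $1$. For general $\nu$ with $d/n$ not small compared with $B_\nu$, the results give the leading term only up to a universal factor. They also do not resolve constants at the scale $1/\sqrt n$ of a single interval.

\end{document}
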